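# Bit-Flipping Privacy for Wireless Federated Learning: Weigh the Bits or Count Them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit errors on a wireless link can contribute to the privacy of federated learning. The main theorem of Li, Lv, Zhao, Yuan and Ni states that flipping the bits of a fixed-point model gives $(\lambda,\epsilon)$-Rényi differential privacy once the bit error rate passes a threshold set by a significance-weighted distance between bitstreams. **That theorem is false as stated, so it cannot be proved at full strength.** For every $\lambda>1$, a one-parameter model meets the threshold and exceeds the budget. We give a short proof of a corrected theorem by counting the differing bits that are transmitted. It yields the published threshold, unchanged, for the channel that the published proof actually analyzes, in which each bit is sent with probability equal to its weight. For the published mechanism, which sends every bit, it yields the same formula with the Hamming distance in place of the weighted distance. We also give a direct proof of a corrected form of the companion convergence bound.

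## I. Introduction

In wireless federated learning (WFL), devices upload locally trained models over noisy links. Differential privacy (DP), and in particular Rényi DP [2], limits what these uploads reveal about any one training sample. In analog systems, receiver noise can supply the randomness that DP requires [3]. Li *et al.* [1] proposed a digital counterpart, in which each parameter is sent as 23 fixed-point bits and channel errors count toward the required bit error rate (BER).

**Motivation.** The required BER is given by [1, Theorem 1]. Its proof uses an auxiliary bitstream, a partition of $[0,1)$ for every bit position, three explicit output distributions, and a three-parameter inequality left to numerical verification. A threshold that certifies privacy should have a short and complete derivation.

**Research Challenges.** The obstacle lies in the statement. The threshold discounts each bit by its numerical significance. However, the server reads every received bit, and a low-order bit separates two datasets as well as a high-order bit does. A valid proof must either remove the discount or use a mechanism that justifies it.

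**Contribution.** One argument covers both options. Our results are the following.

- We disprove [1, Theorem 1] at every order $\lambda>1$ (Proposition 1). The example does not depend on how the weighted distance is averaged.
- We prove a corrected theorem (Theorem 1) from a likelihood-ratio bound, Hölder's inequality, and $1+x\le e^x$. It contains the bound derived in [1, Appendix B] for the distributions used there, and it gives a valid threshold for the original mechanism.
- We prove the convergence bound of [1, Theorem 2] directly, with its step conditions made explicit and its noise constant corrected (Theorem 2).

No proof below relies on a lemma of [1] or on any other cited result.

Section II credits earlier work, and Sections III and IV set up the model and the mechanisms. Sections V and VI treat privacy and convergence. Section VII gives a numerical example, and Section VIII concludes. The proofs are in the Appendix, and Table I lists the main symbols.

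**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $N,\ M$ | Numbers of devices and of model parameters |
| $K,\ E$ | Numbers of rounds and of local steps per round |
| $\boldsymbol u,\ \boldsymbol u'$ | Bitstreams computed from adjacent datasets |
| $a_k,\ s_k$ | Weight of bit $k$, and probability that it is sent |
| $\bar\kappa,\ \bar h$ | Expected weighted distance and expected Hamming distance |
| $p,\ R$ | End-to-end BER, and $((1-p)/p)^{\lambda-1}$ |
| $Z$ | Number of sent positions at which $\boldsymbol u$ and $\boldsymbol u'$ differ |

## II. Related Work

The tools used here are standard. Our contribution is the counterexample and the identification of the channel behind the calculation in [1], which makes those tools applicable. We know of no earlier correction or alternative proof of [1, Theorem 1].

### A. Privacy from Bit Errors

Flipping a bit is Warner's randomized response [4]. Mironov computed its Rényi divergence and proved the composition rule whose argument we repeat [2, Propositions 5 and 1]. Lolck and Pagh [5] observed that the relevant sensitivity over a binary symmetric channel is the Hamming distance, and that it is large for ordinary binary encoding. Our counterexample uses this effect. Rassouli and Varasteh [6] optimized the assignment of Hamming codewords for privacy over the same channel. These works do not analyze the weighted distance of [1].

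### B. Couplings and Rényi Divergence

The passage from fixed inputs to random inputs rests on the joint convexity of the exponentiated Rényi divergence. It appears in Bun and Steinke [7, Lemma B.6] and as the convexity principle of Altschuler and Chewi [8, Section 3.3]. Balle *et al.* [9] used couplings to analyze subsampling. Lemma 1 below is an instance of this method.

### C. Digit Sampling and Local Training

Sending binary digits with geometrically decreasing probabilities goes back to Luo [10]. Cormode and Markov [11] combined it with randomized response. The sampled mechanism of Section IV is a variant of theirs.

For convergence, [1] imports a one-step estimate from [12]. We instead regard the averaged local gradient as an inexact gradient, in the manner of Devolder *et al.* [13].

## III. Preliminaries and System Model

### A. WFL Model

Device $n$ has a dataset $\mathcal D_n$ and an empirical loss $F_n$. The global loss is $F=\sum_n q_nF_n$, where $q_n\ge0$ and $\sum_nq_n=1$. Its minimizer is $\mathbf w^*$.

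In each of $K$ rounds, every device starts from the broadcast model and takes $E$ full-batch gradient steps with learning rate $\eta$. Per-sample gradients are clipped at norm $G$. The devices upload their results, and the server broadcasts the $q_n$-weighted average of the decoded models. The total number of steps is $T=KE$.

### B. Threat Model

The server follows the protocol and records every demodulated bit, as in [1, Definition 2]. We call its record of earlier rounds the *history*. Each device uses fresh, independent randomness in each round. Two datasets are adjacent if one is obtained from the other by adding a sample.

### C. $(\lambda,\epsilon)$-Rényi DP

For $\lambda>1$ and distributions $P,Q$ with a common finite support, put
$$
\Phi(P,Q)=\sum_yP(y)^\lambda Q(y)^{1-\lambda}=\mathbb E_{y\sim P}\left[\Big(\frac{P(y)}{Q(y)}\Big)^{\lambda-1}\right].\tag{1}
$$
Terms outside the support are read as zero. The Rényi divergence is $D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\Phi(P,Q)$.

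**Definition 1** ([2]). A mechanism is $(\lambda,\epsilon)$-Rényi DP if its output laws $P,Q$ on any two adjacent datasets satisfy $D_\lambda(P\|Q)\le\epsilon$.

### D. Fixed-Point Number Format

Let $\nu_\infty$ be the public bound on the magnitude of a parameter. Let $S$ be the power of two with $S/2\le\nu_\infty<S$. The encoder of [1] represents $\omega$ by the fraction bits of the binary32 number $\omega+3S$. These are the digits of
$$
x=\frac{\omega+S}{2S}=\sum_{j=0}^{22}2^{j-23}u_j.\tag{2}
$$
A model thus becomes a stream $\boldsymbol u\in\{0,1\}^{23M}$, in which position $k$ has weight $a_k=2^{(k\bmod23)-23}$. The 23 weights of one parameter sum to $1-2^{-23}$.

## IV. Bit Flipping with Sampled Transmission

### A. Bit Flipping and Model Transmission

The device flips each bit with probability $p_{\rm A}$, and the channel flips it with probability $p_{\rm C}$. The end-to-end BER is $p=p_{\rm A}+p_{\rm C}-2p_{\rm A}p_{\rm C}$. It may vary across devices and rounds, independently of the data. We take $0<p\le\frac12$ throughout; the proof in [1] assumes $p<\frac12$.

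**Definition 2.** Let $\mathbf s\in(0,1]^{23M}$. The mechanism $\mathcal M_{\mathbf s}$ places each position $k$ in a set $\mathcal J$ with probability $s_k$, independently of the other positions and of $\boldsymbol u$. The bits in $\mathcal J$ are flipped independently with probability $p$. The server observes $\mathcal J$ and the resulting bits $(\hat u_k)_{k\in\mathcal J}$.

Two cases matter:

- $\mathcal M_{\mathbf 1}$ sends every bit. This is the mechanism of [1, Definition 2].
- $\mathcal M_{\mathbf a}$ sends bit $k$ with probability $a_k$. This is the channel analyzed in [1, Appendix B], as Remark 1 explains.

### B. Model Recovery

For each parameter, the server forms $\hat x=\sum(a_k/s_k)\hat u_k$ over the received positions and outputs $2S\hat x-S$. Since $\mathbb E\hat u_k=(1-2p)u_k+p$, every choice of $\mathbf s$ gives
$$
\mathbb E\hat x=(1-2p)x+p(1-2^{-23}).\tag{3}
$$
Under $\mathcal M_{\mathbf 1}$,
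$$
\operatorname{Var}\hat x=p(1-p)\sum_{j=0}^{22}a_j^2=\tfrac13(1-4^{-23})\,p(1-p).\tag{4}
$$
Under $\mathcal M_{\mathbf a}$, the estimate is a sum of independent Bernoulli variables with means at most $a_j\le\frac12$. Its variance is therefore at most $\sum_ja_j(1-a_j)<\frac23$. Unlike (4), it need not vanish as $p\to0$.

## V. Privacy Analysis

We fix one device and omit its index.

### A. Bit-Level Distance

Let $\boldsymbol u,\boldsymbol u'$ be the possibly random streams computed in one round from adjacent datasets, and let $\pi_k=\Pr(u_k\ne u_k')$. The bit-level distance of [1] is $\kappa=\sum_ka_k|u_k-u_k'|$, with mean $\sum_ka_k\pi_k$.

The proof in [1] adds divergences over bit positions, and it uses one value $\bar\kappa$ of this mean for all adjacent pairs and rounds. We state these premises explicitly.

**Assumption 1.** For every round, history, and adjacent pair, $\boldsymbol u$ and $\boldsymbol u'$ are coupled so that the events $\{u_k\ne u_k'\}$ are independent. The number $\bar d_{\mathbf s}>0$ satisfies $\sum_ks_k\pi_k\le\bar d_{\mathbf s}$ in all these cases.

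We write $\bar\kappa=\bar d_{\mathbf a}$ for the weighted distance and $\bar h=\bar d_{\mathbf 1}$ for the Hamming distance. Independence holds automatically for the deterministic training of Section III-A, because each $\pi_k$ is then $0$ or $1$.

### B. The Published Threshold

Define
$$
R=\Big(\frac{1-p}{p}\Big)^{\lambda-1},\qquad
p^\star(d)=\left(1+\Big(\frac{(\lambda-1)\epsilon}{Kd}\Big)^{\frac1{\lambda-1}}\right)^{-1}.
$$
Rearranging gives
$$
p\ge p^\star(d)\iff\frac{Rd}{\lambda-1}\le\frac\epsilon K.\tag{5}
$$
The assertion of [1, Theorem 1] is that $K$ rounds of $\mathcal M_{\mathbf 1}$ are $(\lambda,\epsilon)$-Rényi DP whenever $p\ge p^\star(\bar\kappa)$.

For fixed streams, the divergence can be computed exactly. The positions are independent, so (1) factors over them. An agreeing position contributes $1$. A differing position is withheld, received intact, or flipped, and so contributes $(1-s_k)+s_k(1-p)R+s_kp/R$. Hence
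$$
\Phi=\prod_{k:\,u_k\ne u_k'}\big(1+s_k(H-1)\big),\qquad H=(1-p)R+\frac pR.\tag{6}
$$
When $\mathbf s=\mathbf 1$, the weights $a_k$ do not appear in (6).

**Proposition 1** (Counterexample). *Let $\lambda>1$, $\epsilon=2/(\lambda-1)$, and $N=M=K=E=1$. Let $p=p^\star(1)<\frac12$, so that $p\ge p^\star(\bar\kappa)$ for every $\bar\kappa\in(0,1]$. There are a quadratic loss and adjacent datasets on which the outputs of $\mathcal M_{\mathbf 1}$ satisfy*
$$
D_\lambda>\frac5{\lambda-1}>\epsilon .
$$

*Proof:* Given in Appendix A.

When $M=1$, every pair of streams has $\kappa<1$. Proposition 1 therefore refutes [1, Theorem 1] whether $\bar\kappa$ is a mean over training randomness, the geometric average of [1, Section V-A], or a worst-case value. For $\lambda=2$, the example has $p=\frac13$ and $\epsilon=2$, while $D_2=23\ln\frac32\approx9.33$.

### C. End-to-End $(\lambda,\epsilon)$-Rényi DP

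The privacy loss is controlled by the count
$$
Z=\big|\{k\in\mathcal J:u_k\ne u_k'\}\big|.
$$

**Lemma 1.** *For any coupling of $\boldsymbol u$ and $\boldsymbol u'$, the one-round output laws $P,Q$ of $\mathcal M_{\mathbf s}$ satisfy $\Phi(P,Q)\le\mathbb E[R^Z]$.*

*Proof:* Given in Appendix B.

**Theorem 1.** *Under Assumption 1, each round of $\mathcal M_{\mathbf s}$ satisfies*
$$
D_\lambda(P\|Q)\le\frac{(R-1)\,\bar d_{\mathbf s}}{\lambda-1}.\tag{7}
$$
*If $p^\star(\bar d_{\mathbf s})\le p\le\frac12$ in every round, the $K$ rounds together are $(\lambda,\epsilon)$-Rényi DP. In particular:*

1. *The published threshold $p^\star(\bar\kappa)$ is valid for $\mathcal M_{\mathbf a}$.*
2. *The threshold $p^\star(\bar h)$ is valid for the published mechanism $\mathcal M_{\mathbf 1}$. One may always take $\bar h=\min\{23M,\,2^{23}\bar\kappa\}$.*

*Proof:* Given in Appendix C.

**Remark 1** (Relation to the published proof). In [1, Appendix B], the observation of bit $k$ is assigned three outcomes, with probabilities
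$$
a_kp,\qquad a_k(1-p),\qquad 1-a_k .
$$
These are the probabilities of "flipped," "intact," and "withheld" under $\mathcal M_{\mathbf a}$. Under $\mathcal M_{\mathbf 1}$ they are $p$, $1-p$, and $0$. This substitution is where the published proof departs from its mechanism.

The sum of per-bit divergences bounded there is exactly the divergence of $\mathcal M_{\mathbf a}$ when $\boldsymbol u'$ is fixed and the disagreements are independent. Part 1 therefore recovers that bound with the same constants. The inequality left to numerical verification in [1] is
$$
p\Big(1-\pi+\pi\frac{1-p}p\Big)^\lambda+(1-p)\Big(1-\pi+\pi\frac p{1-p}\Big)^\lambda\le1-\pi+\pi R .
$$
It is Lemma 1 for a single bit that is always sent.

**Remark 2** (Sampling is necessary within this family). Suppose that $p^\star(\bar\kappa)$ is always a valid threshold for $\mathcal M_{\mathbf s}$. Consider a query with two possible streams, which differ only at position $k$. Take $K=1$, $\bar\kappa=a_k$, $\epsilon=2a_k/(\lambda-1)$, and $p=p^\star(\bar\kappa)$. Then $R=2$ and $H=2-\frac32p>\frac54$. By (6) and $2a_k\le1$,
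$$
1+s_k/4\le e^{2a_k}\le1+2(e-1)a_k .
$$
Thus $s_k<14a_k$. The sending probabilities in part 1 are the largest possible up to a constant factor.

**Remark 3** (Independence cannot simply be dropped). Fix $\boldsymbol u'$ and $p<\frac12$. Let $\boldsymbol u$ be the complement of $\boldsymbol u'$ with probability $1/M$, and equal to $\boldsymbol u'$ otherwise. The expected weighted distance is below $1$, and the expected Hamming distance is $23$.

Keeping only the complemented component of $P$ in (1), and using (6), gives $\Phi\ge M^{-\lambda}c^M$. For each of $\mathcal M_{\mathbf a}$ and $\mathcal M_{\mathbf 1}$, the constant $c>1$ does not depend on $M$. The divergence is therefore unbounded in $M$, although both expected distances stay bounded.

## VI. Convergence Analysis

Let $\bar{\mathbf w}_t$ be the $q_n$-weighted average of the local models at step $t$. At the end of a round, it denotes the new broadcast model. Let $\boldsymbol z$ be the difference between that broadcast and the average of the uncorrupted uploads. Let $p_{t,n}$ be the BER of device $n$ at upload time $t$, and let $p_{\max}=\max_{t,n}p_{t,n}$.

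**Assumption 2.** Each $F_n$ is $\mu$-strongly convex and $\alpha$-smooth, and $0<\eta\le1/\alpha$. Clipping is inactive along the trajectory, so every step uses a true gradient of norm at most $G$.

The conditions on $\eta$ and on clipping are not stated in [1, Theorem 2], but some such conditions are needed. For $N=E=1$ and $p\to0$, that theorem says that one step multiplies the squared error by at most $1-\eta\mu$. An overlong or heavily clipped step does not do so.

**Theorem 2.** *Suppose that Assumption 2 holds and that $\mathbb E\|\boldsymbol z\|^2\le X$ in every round. Put $\rho=\sqrt{p_{\max}}$, $\beta=(1+\rho)(1-\eta\mu)^E$, and $B=\eta\alpha(E-1)^2G^2$. Then*
$$
\mathbb E\|\bar{\mathbf w}_T-\mathbf w^*\|^2\le\zeta_1\|\bar{\mathbf w}_0-\mathbf w^*\|^2+\zeta_2\eta^2B+\zeta_3\frac X\rho,\tag{8}
$$
*where*
$$
\zeta_1=\beta^K,\qquad\zeta_3=(1+\rho)\sum_{i=0}^{K-1}\beta^i,\qquad\zeta_2=\zeta_3\sum_{i=0}^{E-1}(1-\eta\mu)^i .
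$$
*Suppose further, as in [1], that the uploaded models have Euclidean norm at most $\nu_2$ and are represented exactly by (2). Then for $\mathcal M_{\mathbf 1}$ one may take*
$$
X=\max_t\Big\{\tfrac43(1-4^{-23})S^2M\sum_nq_n^2p_{t,n}(1-p_{t,n})+4\big(\nu_2+2^{-23}S\sqrt M\big)^2\sum_nq_np_{t,n}^2\Big\}.\tag{9}
$$

*Proof:* Given in Appendix D.

**Remark 4.** The coefficients $\zeta_1,\zeta_2,\zeta_3$ are those of [1]. Our $B$ is at most the value $6\alpha\Gamma+8(E-1)^2G^2$ used there, where $\Gamma\ge0$ measures data heterogeneity. Our $X$ is larger, since [1] has $\nu_2^2$ in place of $4(\nu_2+2^{-23}S\sqrt M)^2$. That value neglects a small offset and omits the factor $4$ that arises when the bias $-2p\omega$ is squared.

## VII. Numerical Evaluation

We take values from the F-MNIST experiments of [1]: $M=1.21\times10^6$, $\nu_\infty=0.5$, $\bar\kappa=0.02$, $\lambda=2$, $\epsilon=10$, $T=2500$, and $E=50$. Then $S=1$, $K=50$, and $p^\star(\bar\kappa)=1/11$. At this BER, $R=10$ and $H=9.1$.

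Consider two models that differ only in the last bit of each of $167{,}772$ parameters. Their weighted distance is below $0.02$. Their Euclidean distance is $2^{-22}\sqrt{167{,}772}\approx9.8\times10^{-5}$, which is within the reported sensitivity of $10^{-4}$. This pair is constructed to match the reported constants and is not taken from a training run.

**Table II. One-round divergence of order 2**

| Quantity | Value |
|---|---|
| Budget $\epsilon/K$ | $0.2$ |
| $\mathcal M_{\mathbf 1}$, exact by (6) | $\approx3.7\times10^5$ |
| $\mathcal M_{\mathbf a}$, exact by (6) | $\approx0.162$ |
| $\mathcal M_{\mathbf a}$, bound (7) | $0.18$ |

Sampling meets the budget at a cost in accuracy. At $x=\frac12$, it raises $\operatorname{Var}\hat x$ from about $0.028$ to about $0.29$.

## VIII. Conclusion

The weighted threshold of [1, Theorem 1] does not guarantee Rényi DP when every bit is transmitted. Counting the differing bits that reach the server gives a short proof of two valid statements. The threshold holds unchanged if each bit is sent with probability equal to its weight. It holds for the original mechanism if the weighted distance is replaced by the Hamming distance.

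## Appendix

### A. Proof of Proposition 1

Take the loss $f(\xi,w)=\frac12(w-\xi)^2$ for samples $\xi\in[-1,1]$. Start at $w=0$, with $\eta=\frac12$ and $G=1$. Clipping is inactive, and one step returns half the sample mean. Thus $\nu_\infty=\frac12$ and $S=1$.

The adjacent datasets $\{0\}$ and $\{0,-2^{-20}\}$ give $\omega=0$ and $\omega'=-2^{-22}$. By (2), $x=\frac12$ and $x'=\frac12-2^{-23}$. With the most significant bit first,
$$
\boldsymbol u=100\cdots0,\qquad\boldsymbol u'=011\cdots1 .
$$
All 23 bits differ.

For $p=p^\star(1)=(1+2^{1/(\lambda-1)})^{-1}<\frac12$, we have $R=2$ and $H=2-\frac32p>\frac54$. By (6),
$$
(\lambda-1)D_\lambda=23\ln H>23\ln\tfrac54>5 .
$$
Finally, $p^\star$ is increasing, so $p\ge p^\star(\bar\kappa)$ whenever $0<\bar\kappa\le1$. ∎

### B. Proof of Lemma 1

Use the same set $\mathcal J$ for both datasets, and condition on $\theta=(\boldsymbol u,\boldsymbol u',\mathcal J)$. The conditional output laws $P_\theta$ and $Q_\theta$ have the same support. Their ratio is a product of $Z$ factors, each at most $(1-p)/p$. By (1),
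$$
\Phi(P_\theta,Q_\theta)\le R^Z .
$$
For each output $y$, Hölder's inequality gives
$$
P(y)=\mathbb E_\theta P_\theta(y)\le\Big(\mathbb E_\theta\big[P_\theta(y)^\lambda Q_\theta(y)^{1-\lambda}\big]\Big)^{1/\lambda}Q(y)^{1-1/\lambda}.
$$
Raise this to the power $\lambda$, multiply by $Q(y)^{1-\lambda}$, and sum over $y$. The result is $\Phi(P,Q)\le\mathbb E_\theta\Phi(P_\theta,Q_\theta)\le\mathbb E[R^Z]$. ∎

### C. Proof of Theorem 1

Fix a history. By Assumption 1, $Z$ is a sum of independent Bernoulli variables with means $s_k\pi_k$. Since $R\ge1$, Lemma 1 gives
$$
\Phi(P,Q)\le\prod_k\big(1+(R-1)s_k\pi_k\big)\le e^{(R-1)\bar d_{\mathbf s}},
$$
which is (7). If $p\ge p^\star(\bar d_{\mathbf s})$, then (5) bounds the right side by $e^{(\lambda-1)\epsilon/K}$.

Given the history, the other devices' messages are independent of this one and have the same law under both datasets. They contribute a factor $1$ to $\Phi$. Now write (1) for the whole record and sum out the rounds from last to first. Each round contributes a factor of at most $e^{(\lambda-1)\epsilon/K}$, so the total divergence is at most $\epsilon$.

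Parts 1 and 2 are the cases $\mathbf s=\mathbf a$ and $\mathbf s=\mathbf 1$. The stated value of $\bar h$ is admissible because $\pi_k\le1$ and $a_k\ge2^{-23}$. ∎

### D. Proof of Theorem 2

Consider one step, with local inputs $\mathbf w_n$ and average $\bar{\mathbf w}$. Put
$$
\mathbf g=\sum_nq_n\nabla F_n(\mathbf w_n),\qquad\mathbf y=\bar{\mathbf w}-\eta\mathbf g,\qquad V=\sum_nq_n\|\mathbf w_n-\bar{\mathbf w}\|^2 .
$$
Each $\mathbf w_n$ lies within $\eta(E-1)G$ of the last broadcast. The mean minimizes the weighted squared distance, so $V\le\eta^2(E-1)^2G^2$.

Expanding at $\mathbf w_n$, bound $F_n(\mathbf y)$ from above by smoothness and $F_n(\mathbf w^*)$ from below by strong convexity. Subtracting and averaging over $n$ gives
$$
0\le F(\mathbf y)-F(\mathbf w^*)\le\langle\mathbf g,\mathbf y-\mathbf w^*\rangle+\frac\alpha2\big(\|\mathbf y-\bar{\mathbf w}\|^2+V\big)-\frac\mu2\|\bar{\mathbf w}-\mathbf w^*\|^2 .
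$$
Multiply by $2\eta$ and substitute the identity
$$
2\eta\langle\mathbf g,\mathbf y-\mathbf w^*\rangle=\|\bar{\mathbf w}-\mathbf w^*\|^2-\|\mathbf y-\mathbf w^*\|^2-\|\mathbf y-\bar{\mathbf w}\|^2 .
$$
Since $\eta\alpha\le1$ and $\eta\alpha V\le\eta^2B$, we obtain
$$
\|\mathbf y-\mathbf w^*\|^2\le(1-\eta\mu)\|\bar{\mathbf w}-\mathbf w^*\|^2+\eta^2B.\tag{10}
$$

Let $e_i=\mathbb E\|\bar{\mathbf w}_{iE}-\mathbf w^*\|^2$. Apply (10) to the $E$ steps of a round, and then use $\|\mathbf v+\boldsymbol z\|^2\le(1+\rho)(\|\mathbf v\|^2+\|\boldsymbol z\|^2/\rho)$. This gives
$$
e_{i+1}\le\beta e_i+(1+\rho)\Big(\eta^2B\sum_{j=0}^{E-1}(1-\eta\mu)^j+\frac X\rho\Big).
$$
Iterating over the $K$ rounds proves (8).

For (9), condition on the uploaded models. By (3), a decoded parameter of device $n$ has bias $-2p_{t,n}(\omega+2^{-23}S)$. Its variance is $4S^2$ times (4). The errors are independent across devices, so their variances add to the first term of (9). By convexity of the squared norm and the triangle inequality, the squared bias of $\boldsymbol z$ is at most the second term. ∎
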